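# The Price of Finite Memory for CVaR Optimization in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the conditional value-at-risk (CVaR) of a discounted cost generally requires a policy that tracks a real-valued budget. Practical policies either ignore this budget or store it coarsely. In this paper, we determine the worst-case factor lost by the best controller with $m$ memory states, for nonnegative costs and tail probability $\varepsilon\to0$. For every fixed $m$, the factor is $\varepsilon^{-\kappa_m+o(1)}$ with $\kappa_m=(1-1/m)^{m-1}$. For stationary policies it is asymptotic to $1/(\varepsilon\ln(1/\varepsilon))$. The exponents $\kappa_m$ decrease to $1/e$, but once $m$ grows faster than $\ln(1/\varepsilon)$ the exponent is $1/(2e)$. Finally, an optimal stopping problem shows that no memory size fixed independently of the MDP can lower it further.

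## 1 Introduction

The expected discounted cost of a Markov decision process (MDP) is minimized by a stationary policy. This fails for most risk-sensitive criteria, and discounting alone can cause the failure, as is classical for the exponential utility [8]. The same future cost may be harmless when it comes late and a tail event when it comes early.

For *conditional value-at-risk* (CVaR) [17], Bäuerle and Ott [1] restored stationarity by adding a real-valued budget to the state. Chow and Ghavamzadeh [6] use policies of both kinds. Their policy gradient algorithm searches over stationary policies of the original MDP, while their actor-critic algorithms carry the budget exactly. They assume that the chosen class contains a policy meeting the CVaR constraint, and their experiments use different tolerances for the two classes. This raises a question: *by what factor must the tolerance be relaxed if the budget is dropped, or replaced by the best possible memory with $m$ states?*

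Earlier work addresses related questions. Křetínský and Meggendorfer [13] and Meggendorfer [14] study the memory needed for exact CVaR objectives in undiscounted models. Muni et al. [16] discretize the budget and bound the additive error in terms of the grid, the cost range and the discount factor. Chow et al. [7] store a risk level instead, which can be suboptimal [9, 11]. Iancu et al. [12] obtain tight multiplicative comparisons between static and nested risk measures on scenario trees. For our question, the only instance-independent bound we know of is the elementary factor $1/\varepsilon$ achieved by a risk-neutral optimal policy, where $\varepsilon$ is the tail probability.

In this paper, we find the exact exponent of $1/\varepsilon$ for every fixed $m$ and for large $m$:

| Memory states | $1$ | $2$ | $3$ | fixed $m$ | $m\gg\ln(1/\varepsilon)$ |
|---|---|---|---|---|---|
| Exponent | $1$ | $1/2$ | $4/9$ | $(1-1/m)^{m-1}$ | $1/(2e)$ |

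We first construct controllers whose memory is a counter that only increases. We then prove matching lower bounds against arbitrary randomized controllers. In comparison to the discretization bounds, our guarantees depend on nothing but $m$ and $\varepsilon$, and our lower bounds cover every encoding of the budget. The last lower bound uses the *coin problem* for branching programs [2, 3, 18]. We include a proof of the form that we need.

## 2 Preliminaries

An MDP has finitely many states and actions, costs $c(x,a)\ge0$, transition probabilities $P(\cdot|x,a)$, an initial state $x^0$ and a discount factor $\gamma\in(0,1)$. Its loss is $D=\sum_{k\ge0}\gamma^kc(x_k,a_k)$, and $D_\tau$ denotes the same sum over $k<\tau$. We write $V^*(x)$ for the least expected loss from $x$. To *terminate* is to enter a cost-free absorbing state.

For a bounded random variable $Z\ge0$ and $p\in(0,1]$, the CVaR at confidence level $1-p$ has the standard representations

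$$
\mathcal R_p(Z)=\min_{\nu\ge0}\Big\{\nu+\frac1p\,\mathbb E(Z-\nu)^+\Big\}=\frac1p\max\big\{\mathbb E[\zeta Z]:0\le\zeta\le1,\ \mathbb E\zeta\le p\big\}.\tag{1}
$$

Throughout, the confidence level is $1-\varepsilon$ and $L=\ln(1/\varepsilon)$. We let $\mathrm{OPT}$ be the infimum of $\mathcal R_\varepsilon(D)$ over all history-dependent randomized policies.

An *$m$-state controller* has a memory $j$ with $m$ possible values. It draws its action from a distribution depending on $(x,j)$. After seeing the next state $x'$, it draws its next memory from a distribution depending on $(x,j,a,x')$. These distributions and the initial memory may depend arbitrarily on the MDP and on $\varepsilon$. The case $m=1$ gives the stationary randomized policies.

## 3 CVaR Optimization with Finite Memory

We define the *price of $m$ memory states* as

$$
\rho_m(\varepsilon)=\sup_{\text{MDPs with }\mathrm{OPT}>0}\ \ \inf_{m\text{-state controllers}}\ \frac{\mathcal R_\varepsilon(D)}{\mathrm{OPT}} .
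$$

It is the infimum of the factors by which a feasible constraint $\mathcal R_\varepsilon(D)\le\beta$, with $\beta>0$, must be relaxed to guarantee a feasible $m$-state controller.

**Theorem 1.** *Let $\kappa_1=1$ and $\kappa_m=(1-1/m)^{m-1}$. For every fixed $m$,*
$$\rho_m(\varepsilon)=\varepsilon^{-\kappa_m+o(1)}\qquad(\varepsilon\to0).$$
*The same holds if the discount factor is fixed at any value in $(0,1)$.*

**Theorem 2.** *We have $\rho_1(\varepsilon)=(1+o(1))/(\varepsilon L)$. Deterministic stationary policies achieve the upper bound.*

**Theorem 3.** *There is an absolute constant $c_0>0$ such that*
$$\rho_m(\varepsilon)\ge c_0\,\varepsilon^{-1/(2e)}/L\qquad\text{for all }m\text{ and all }\varepsilon\le1/e.$$
*If $\varepsilon\to0$ and $m/L\to\infty$, then $\rho_m(\varepsilon)=\varepsilon^{-1/(2e)+o(1)}$.*

In all our lower bounds, the MDP terminates in bounded time and each trajectory incurs at most one nonzero cost. Then $(D-\nu)^+=\sum_k(\gamma^kc(x_k,a_k)-\nu)^+$ for $\nu\ge0$, so a deterministic policy depending only on the state and the time attains $\mathrm{OPT}$. These losses therefore come entirely from not knowing the time.

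## 4 Counter-based Controllers

In this section, we scale the costs so that $\mathrm{OPT}=1$. The memory is a counter in $\{0,\dots,n\}$, where $n\ge1$.

### 4.1 The General Controller

For a budget $s\ge0$, let $W(x,s)=\varepsilon+\inf\mathbb E_x(D-s)^+$, the infimum being over all policies. The added $\varepsilon$ only keeps $W$ positive. The function $W$ is continuous in $s$, and

$$
V^*(x)\le s+W(x,s),\qquad W(x^0,1)\le2\varepsilon,\tag{2}
$$

the second inequality by (1). For $D'\ge0$ we have $(c+\gamma D'-s)^+=(c-s)^++\gamma\big(D'-(s-c)^+/\gamma\big)^+$. Hence each $(x,s)$ has an action $a$ such that, with $c=c(x,a)$,

$$
W(x,s)\ge(c-s)^++\gamma\sum_{x'}P(x'|x,a)\,W\big(x',(s-c)^+/\gamma\big).\tag{3}
$$

Since the controller cannot remember a budget, it chooses a new one at every step. It does so using *potentials* $F_0,\dots,F_n$. These are positive continuous functions on $[0,\infty)\times(0,\infty)$, homogeneous of degree one, such that

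$$
F_n(s,w)=s+w,\qquad F_j(s+u,w+v)\ge F_j(s,w)+u+v\quad(u,v\ge0).\tag{4}
$$

> **Algorithm 1: Counter-based Controller**
>
> **Input:** potentials $F_0,\dots,F_n$ and a switching rule.
>
> **Initialization:** $x=x^0$ and $j=0$.
>
> **While** $j<n$:
> 1. **Plan.** Let $s$ minimize $F_j(s,W(x,s))$, and call the minimum $b_j(x)$.
> 2. **Act.** Play the action $a_j(x)$ given by (3) and observe the next state $x'$.
> 3. **Update.** Draw the next counter from the law of $J_T$ given $X'=x'$ in the experiment below.
>
> Once $j=n$, follow a risk-neutral optimal stationary policy.

To describe the experiment, write $a=a_j(x)$ and put

$$
s'=(s-c(x,a))^+,\qquad \xi(x')=\gamma W(x',s'/\gamma),\qquad \bar w=\sum_{x'}P(x'|x,a)\xi(x').
$$

Start a Brownian motion $w_t$ at $\bar w$. By Skorokhod embedding [4], there is a finite stopping time $T$ such that $w_T$ has the law of $\xi(X')$ for $X'\sim P(\cdot|x,a)$, and $w_t\in[\min\xi,\max\xi]$ up to time $T$. Draw $X'$ from its conditional law given $\xi(X')=w_T$. The *switching rule* runs a nondecreasing counter $J_t\le n$ from $j$, using $s'$, the past of $w_t$ and independent randomness. The experiment depends only on $(x,j)$, so Algorithm 1 is an $(n+1)$-state controller.

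For the analysis, we may perform the experiment first and take $X'$ as the next state. Let $j_k$ be the counter at step $k$, and let $\tau$ be the first step with $j_k=n$. Within a step, let $T'$ be the earlier of $T$ and the time at which $J_t$ reaches $n$. Define

$$
Z_0=b_0(x^0)\le F_0(1,2\varepsilon),\qquad Z_{k+1}=Z_k\,\frac{F_{J_{T'}}(s',w_{T'})}{F_{j_k}(s',\bar w)}\quad(k<\tau),
$$

and keep $Z$ constant after $\tau$. We read $Z_\tau$ and $\gamma^\tau V^*(x_\tau)$ as zero when $\tau=\infty$.

**Lemma 4.** *We have $D_\tau\le\sup_{k<\tau}Z_k$ and $\mathbb E[\gamma^\tau V^*(x_\tau)]\le\mathbb EZ_\tau$. If $Z$ is a supermartingale, then $\mathbb ED_\tau\le Z_0$. Moreover, suppose that for some $B,K>0$ and $q>1$,*

$$
\mathbb P(\exists k:\ j_k=j,\ Z_k\ge rKZ_0)\le B\varepsilon r^{-q}\quad(j<n,\ r\ge1),\qquad \mathbb EZ_\tau\le B\varepsilon KZ_0.\tag{5}
$$

*Then $\mathcal R_\varepsilon(D)\le KZ_0\big(1+B+nB/(q-1)\big)$.*

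*Proof.* See Appendix A.1. ∎

### 4.2 Switching at Thresholds

Choose $0<\theta_0<\dots<\theta_n=1$ and $0<z_0<\dots<z_n=1$ such that $z_j(\theta_{j+1}/\theta_j)^{z_j}\ge2$ for $j<n$. For $j<n$, define

$$
F_j(s,w)=\begin{cases}s\big(1+\frac{w}{\theta_js}\big)^{z_j}&\text{if }w<\theta_{j+1}s,\\ \Gamma_jF_{j+1}(s,w)&\text{otherwise,}\end{cases}
\qquad \Gamma_j=\frac{(1+\theta_{j+1}/\theta_j)^{z_j}}{2^{z_{j+1}}}.\tag{6}
$$

The counter moves from $j$ to $j+1$ as soon as $w_t\ge\theta_{j+1}s'$. Geometric sequences $\theta_j$ and $z_j$ give the upper bound of Theorem 1 (Appendix A.2). The case $n=1$ can also be converted into a stationary policy, which gives the upper bound of Theorem 2 (Appendix C).

### 4.3 Switching at Random Times

With many memory states, the counter can measure the accumulated variance of $\ln Z$ by advancing at random times, in the spirit of probabilistic counting [15]. Let $\delta=L/n\le10^{-3}$ and $M_j=e^{(n-j)\delta}$, and define

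$$
F_j(s,w)=\big(s^\delta+(M_jw)^\delta\big)^{1/\delta},\qquad \lambda_j(s,w)=\frac{(M_jw)^\delta}{s^\delta+(M_jw)^\delta}.\tag{7}
$$

Let $y(\ell)$ equal $1/e$ on $[0,\frac14]$, $e^{2\ell-3/2}$ on $[\frac14,\frac34]$, and $1$ on $[\frac34,1]$. Put $y_j=y(j/n)$. The counter moves from $j$ to $j+1$ at rate

$$
\lambda_j(s',w_t)^2\big/\big(2\delta y_j^2w_t^2\big).\tag{8}
$$

This gives the upper bound of Theorem 3 (Appendix A.3).

## 5 Lower Bounds

### 5.1 A Fixed Number of Memory States

Each state offers a controller only $m$ continuation laws, however many routes lead to it. We exploit this with a family of MDPs that share their subproblems. A compactness argument produces a function $H$ with $H(\ell)\ge\ell$, where $H(0)$ is at most the controller's exponent. The memory bound forces $H'\le v\le H$ for a function $v$ with at most $m$ values, and this implies $H(0)\ge\kappa_m$. The proof is in Appendix B.1.

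### 5.2 An Optimal Stopping Problem

For Theorem 3, we hide the discount in many small random delays. Let $\kappa=1/(2e)$ and $h=\lceil\sqrt L\,\rceil+1$. Take equally spaced numbers $2\kappa^2=t_1<\dots<t_h=\frac12$ and put $a_i=\sqrt{2t_i}-\kappa$. For a large integer $N$, let $\gamma=e^{-1/\sqrt N}$ and $N_i=\lfloor t_iLN\rfloor$.

A buyer passes through layers $0,1,\dots,N_h$. Moving into layer $r$ is free and takes $2-\sigma_r$ steps, where the $\sigma_r$ are independent fair signs. At layer $N_i$ she may pay $\gamma^{-2N_i}e^{-a_iL}$ and terminate. If she declines every offer, then with probability $\varepsilon$ she pays a penalty $\gamma^{-2N_h-1}e^{(\kappa-1/4)L}$ at the next step, and in either case the process terminates. With $u_i=N^{-1/2}\sum_{r\le N_i}\sigma_r$, the discounted costs are

$$
e^{u_i-a_iL}\ \text{ for offer }i,\qquad e^{u_h+(\kappa-1/4)L}\ \text{ for the penalty}.\tag{9}
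$$

A buyer with a clock can accept the first offer whose discounted cost is at most one, and her CVaR is bounded by a constant. A finite controller sees every sign, but as $N\to\infty$ its decision to stop at offer $i$ becomes independent of $u_i$. Appendix B.2 shows that its CVaR is then at least of order $\varepsilon^{-\kappa}/L$.

## 6 Conclusions and Future Work

We determined the price of finite memory for discounted CVaR. In the worst case, the best stationary policy improves on the risk-neutral guarantee by only a logarithm. One bit reduces the loss to about its square root, and no instance-independent memory size reduces the exponent below $1/(2e)$. Three questions remain open: **1)** how the exponent passes from $1/e$ to $1/(2e)$ as $m$ grows with $L$; **2)** how the price depends jointly on $m$ and $\gamma$, since Section 5.2 lets $\gamma\to1$ as $m$ grows; and **3)** whether the same exponents are attainable while also preserving the optimal mean of the mean-CVaR problem, which our controllers do not attempt.

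## References

[1] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.

[2] M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[3] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

[4] R. Chacon and J. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.

[5] Y. S. Chow, H. Robbins, and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[6] Y. Chow and M. Ghavamzadeh. Algorithms for CVaR optimization in MDPs. *NIPS*, 2014. arXiv:1406.3339.

[7] Y. Chow, A. Tamar, S. Mannor, and M. Pavone. Risk-sensitive and robust decision-making: a CVaR optimization approach. *NIPS*, 2015.

[8] K.-J. Chung and M. Sobel. Discounted MDPs: distribution functions and exponential utility maximization. *SIAM J. Control Optim.*, 1987.

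[9] M. Godbout and A. Durand. On the fundamental limitations of dual static CVaR decompositions in Markov decision processes. arXiv:2507.14005.

[10] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[11] J. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*, 2023.

[12] D. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. arXiv:1106.6102.

[13] J. Křetínský and T. Meggendorfer. Conditional value-at-risk for reachability and mean payoff in Markov decision processes. *LICS*, 2018.

[14] T. Meggendorfer. Risk-aware stochastic shortest path. *AAAI*, 2022.

[15] R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 1978.

[16] A. Muni, V. Taboga, E. Derman, P.-L. Bacon, and E. Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. *ICML*, 2026. arXiv:2602.03778.

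[17] R. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

[18] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

## A Technical Details of the Counter-based Controllers

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $Y_0$ ever reaches $r$ with probability at most $Y_0/r$.

### A.1 Proof of Lemma 4

At a step with counter $j<n$ and cost $c$, we have $s-s'=\min(c,s)$ and, by (3), $W(x,s)-\bar w\ge(c-s)^+$. Property (4) and homogeneity give

$$
c+F_j(s',\bar w)\le b_j(x),\qquad \gamma b_i(x')\le F_i(s',\xi(x'))\quad(i<n).
$$

Put $r_{-1}=1$ and $r_k=\gamma^kF_{j_k}(s',\bar w)/Z_k$, using the quantities of step $k$. For $k<\tau$, these inequalities yield

$$
\gamma^kc(x_k,a_k)+r_kZ_k\le\gamma^kb_{j_k}(x_k)\le r_{k-1}Z_k.\tag{10}
$$

Thus $0<r_k\le r_{k-1}\le1$, and $D_\tau\le\sum_{k<\tau}(r_{k-1}-r_k)Z_k\le\sup_{k<\tau}Z_k$. If $Z$ is a supermartingale, then by (10) so is $D_k+r_{k-1}Z_k$ stopped at $\tau$. This gives $\mathbb ED_\tau\le Z_0$.

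In the step at which the counter reaches $n$, (2) gives $\gamma^\tau V^*(x_\tau)\le\gamma^{\tau-1}(s'+w_T)$. The stopped Brownian motion is a bounded martingale. Hence the conditional mean of this bound at time $T'$ is $\gamma^{\tau-1}(s'+w_{T'})=r_{\tau-1}Z_\tau\le Z_\tau$. It follows that

$$\mathbb E[D-D_\tau]=\mathbb E[\gamma^\tau V^*(x_\tau)]\le\mathbb EZ_\tau.$$

Finally, summing (5) over $j$ and integrating over $r$ gives $\mathbb E(D_\tau-KZ_0)^+\le KZ_0\,nB\varepsilon/(q-1)$. Take $\nu=KZ_0$ in (1). ∎

### A.2 Proof of the Upper Bound in Theorem 1

**Step 1 (The potentials).** The choice of $\Gamma_j$ makes (6) continuous, and the condition on $z_j$ gives $\Gamma_j\ge1$. Write $Q=\theta_{j+1}/\theta_j\le1/\theta_j$ and $t=w/(\theta_js)$. On the first branch $t\le Q$, and

$$
\partial_sF_j=\frac{1+(1-z_j)t}{(1+t)^{1-z_j}}\ge1,\qquad
\partial_wF_j=\frac{z_j(1+t)^{z_j-1}}{\theta_j}\ge\frac{z_j(1+Q)^{z_j}}2\ge1 .
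$$

So (4) follows by downward induction on $j$.

**Step 2 (Supermartingales).** Let $\Pi_j=\prod_{i<j}\Gamma_i$ and $Y_k=\Pi_{j_k}Z_k$. Within an experiment, $\Pi_{J_t}F_{J_t}(s',w_t)$ does not jump at a switch. While $J_t=i\le j$, its $(1/z_j)$-th power is a concave function of $w_t$, because $z_i\le z_j$. Optional stopping and Jensen's inequality between switches show that $Y_k^{1/z_j}\mathbf 1\{j_k\le j\}$ is a supermartingale for each $j\le n$. In particular $Y$ is a supermartingale, and so is $Z$ because $\Pi_j$ is nondecreasing. We obtain

$$
\mathbb P(\exists k:\ j_k=j,\ Z_k\ge rZ_0)\le(r\Pi_j)^{-1/z_j},\qquad \mathbb EZ_\tau\le Z_0/\Pi_n.\tag{11}
$$

**Step 3 (Choice of parameters).** For $m=1$, a risk-neutral optimal policy has $\mathcal R_\varepsilon(D)\le V^*(x^0)/\varepsilon\le1/\varepsilon$. For $m\ge2$, take

$$n=m-1,\qquad \theta_j=\varepsilon^{1-j/n},\qquad z_j=\kappa_m(1+1/n)^j.$$

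Then $z_n=1$, and the conditions of Section 4.2 hold for small $\varepsilon$. Since $z_{j+1}-z_j=z_j/n$, we have $\Pi_j\ge2^{-n}\varepsilon^{\kappa_m-z_j}$. Hence (11) gives (5) with $K=2^n\varepsilon^{-\kappa_m}$, $B=1$ and $q=1+1/n$. As $Z_0\le3$, Lemma 4 yields

$$\rho_m(\varepsilon)\le3\cdot2^n(n^2+2)\,\varepsilon^{-\kappa_m}.\qquad∎$$

### A.3 Proof of the Upper Bound in Theorem 3

The potentials (7) satisfy (4) by the reverse Minkowski inequality and $M_j\ge1$. Also $Z_0\le2^{1+1/\delta}$. Assume $L\ge1$ and write $\kappa=1/(2e)$.

**Step 1 (Supermartingales).** For $1\le q\le6$, put
$$g_j=q^2y_j^2-2qy_j+1000\delta,\qquad G_q(j)=\delta\sum_{i<j}g_i.$$
We claim that $e^{-G_q(j_k)}Z_k^q$ is a supermartingale.

Write $\lambda=\lambda_j$. Then $w\partial_wF_j=\lambda F_j$ and $w\partial_w\lambda=\delta\lambda(1-\lambda)$, so

$$
w^2\partial_w^2F_j^q\le\big(q^2\lambda^2-q(1-\delta)\lambda\big)F_j^q .
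$$

The effect of a switch is

$$
F_{j+1}/F_j=\big(1-\lambda(1-e^{-\delta^2})\big)^{1/\delta}\le e^{-\delta(1-\delta)\lambda}.
$$

Let $A=q(1-\delta)\lambda+g_j$. Since $|A|\le31$, we have $e^{-\delta A}-1\le-\delta A+961\delta^2$. Apply the generator of $(w_t,J_t)$, with the rate (8), to $e^{-G_q(j)}F_j^q$, and divide by $e^{-G_q(j)}F_j^q/(2w^2)$. The result is at most

$$
q^2\lambda^2-q(1-\delta)\lambda+\frac{\lambda^2}{\delta y_j^2}(e^{-\delta A}-1)
\le\frac{\lambda^2}{y_j^2}\Big[q^2y_j^2-q(1-\delta)\Big(\frac{y_j^2}{\lambda}+\lambda\Big)-g_j+961\delta\Big].
$$

This is nonpositive because $y_j^2/\lambda+\lambda\ge2y_j$. Up to time $T$, the path $w_t$ stays in a compact subset of $(0,\infty)$. Dynkin's formula and bounded convergence prove the claim.

**Step 2 (The schedule).** For $\ell\in[\frac14,\frac34]$, integration gives $\int_0^\ell y=(y(\ell)-\kappa)/2$ and $\int_0^\ell y^2=y(\ell)^2/4$. Hence

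$$
\int_0^\ell(q^2y^2-2qy)=q\kappa-1\qquad\text{for }q=2/y(\ell).\tag{12}
$$

The identity extends to all $\ell\in[0,1]$, because the integrand vanishes on the relevant end interval. The same formulas show that (12) also holds for $\ell=1$ and $q=1$.

Since $y$ is Lipschitz, comparison with a Riemann sum gives $G_q(j)=(q\kappa-1)L+O(\delta L)$. This holds for $q=2/y_j\in[2,2e]$ when $j<n$, and for $q=1$ when $j=n$.

**Step 3 (Conclusion).** Steps 1 and 2 give (5) with $K=\varepsilon^{-\kappa}$, $B=e^{O(\delta L)}$ and exponent $2$. By Lemma 4,

$$
\rho_{n+1}(\varepsilon)\le\varepsilon^{-1/(2e)}\exp\big(O(L^2/n+n/L+\ln n)\big)\qquad(n\ge1000L).
$$

If $m/L\to\infty$, take $n=\min\{m-1,\lceil L^{3/2}\rceil\}$. The last factor is then $e^{o(L)}$. ∎

## B Technical Details of the Lower Bounds

### B.1 Proof of the Lower Bound in Theorem 1

Fix $m$ and $\gamma$. Suppose that the price, restricted to discount factor $\gamma$, is at most $\varepsilon^{-\kappa}$ along a sequence $\varepsilon\to0$. We show that $\kappa\ge\kappa_m$.

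We build finite expressions, called *terms*, from five operations. For each $\varepsilon\le\frac12$, a term describes an MDP state.

- $\mathrm{Pay}(a)$, for $a\in\mathbb R$, pays $\varepsilon^{-a}$ and terminates.
- $\mathrm{Wait}_b(x)$, for $b\ge0$, reaches $x$ after $1+\lceil bL/\ln(1/\gamma)\rceil$ steps. The resulting discount lies in $[\gamma^2\varepsilon^b,\varepsilon^b]$.
- $\mathrm{Thin}_d(x)$, for $0\le d\le1$, moves to $x$ with probability $\varepsilon^d$ and otherwise terminates.
- $\mathrm{Mix}(x_1,\dots,x_r)$ moves to a uniformly random $x_i$.
- $\mathrm{Choose}(x_1,\dots,x_r)$ moves to the $x_i$ selected by the agent.

Only $\mathrm{Pay}$ has a cost. All occurrences of a term denote the *same* state.

For $\ell\ge0$, say that $x$ has *type* $(a,\ell)$ if, for every $\varepsilon\le\frac12$, some policy from $x$ satisfies $\mathbb E(D-\varepsilon^{-a})^+\le\varepsilon^{1-a-\ell}$. The following rules are immediate.

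- $\mathrm{Pay}(0)$ and $\mathrm{Thin}_1(\mathrm{Pay}(\ell))$ have type $(0,\ell)$.
- $\mathrm{Wait}_b$ turns type $(a,\ell)$ into $(a-b,\ell)$.
- $\mathrm{Thin}_d$ turns type $(a,\ell+d)$ into $(a,\ell)$.
- $\mathrm{Mix}$ has every type common to its arguments, and $\mathrm{Choose}$ has every type of each argument.

Let $\mathcal G$ be the set of nondecreasing $1$-Lipschitz functions on $[0,1]$, with the uniform topology and the pointwise order. For $g\in\mathcal G$, let $(T_dg)(u)=g(u+d)$, where $g$ is extended beyond $1$ with slope one. The maps $T_d$ are monotone, commute with adding constants, and satisfy $T_dT_{d'}=T_{d+d'}$ and $T_dg\le g+d$. The set *generated* by some functions consists of all $g\in\mathcal G$ lying above at least one of them.

**Step 1 (A limiting controller).** We claim that there are sets $\mathcal P(x)$, one for each term and each generated by $m$ functions $g_{x,1},\dots,g_{x,m}$, such that:

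- **(a)** $\mathcal P(\mathrm{Pay}(a))=\{g\ge a\}$, $\ \mathcal P(\mathrm{Wait}_bx)\subseteq\mathcal P(x)-b$, and $T_d\mathcal P(\mathrm{Thin}_dx)\subseteq\mathcal P(x)$.
- **(b)** $\mathcal P(\mathrm{Mix}(x_1,\dots,x_r))\subseteq\bigcap_i\mathcal P(x_i)$ and $\mathcal P(\mathrm{Choose}(x_1,\dots,x_r))\subseteq\bigcup_i\mathcal P(x_i)$.
- **(c)** If $x$ has type $(a,0)$, then some $g\in\mathcal P(x)$ has $g(1)\le a+\kappa$.

First take finitely many of these conditions, including (c) for $(\mathrm{Pay}(0),0)$. Form the MDP consisting of the terms involved and their subterms. As initial state, add the $\mathrm{Mix}$ of the terms $\mathrm{Wait}_{a+A}(x)$ over the selected instances of (c), where $A$ is a large constant. This state has type $(-A,0)$, so $0<\mathrm{OPT}\le2\varepsilon^A$. Along our sequence there are therefore controllers with $\mathcal R_\varepsilon(D)\le4\varepsilon^{A-\kappa}$.

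Let $D^{x,j}$ be the loss of such a controller started at $x$ with memory $j$, and put

$$g_{x,j}(u)=L^{-1}\ln\mathcal R_{\varepsilon^u}(D^{x,j}).$$

This function is in $\mathcal G$, because $\mathcal R_p$ is nonincreasing and $p\mathcal R_p$ is nondecreasing in $p$. From $x$, every policy reaches a payment within $O(L)$ steps with probability at least $\varepsilon^{O(1)}$, and only finitely many payment exponents occur. Thus $|g_{x,j}|\le B_x$ for a constant depending only on $x$ and $\gamma$.

Suppose a run with loss $D$ is at $(x',j')$ at time $k$ on an event of probability $\pi$. The second formula in (1) gives

$$
p\,\mathcal R_p(D)\ge\gamma^k\pi p'\,\mathcal R_{p'}(D^{x',j'})\qquad\text{whenever }\pi p'\le p .
$$

On arrival at any state, some memory value has conditional probability at least $1/m$. At a $\mathrm{Choose}$ with $r$ arguments, some argument is selected with probability at least $1/r$. Apply the inequality with $p=\varepsilon^{u+d}$ and $p'=\varepsilon^u$ for $\mathrm{Thin}_d$, and with $p=p'$ in all other cases, starting from the initial state for (c). This proves the selected conditions up to errors $O(1/L)$. For $\mathrm{Thin}_d$ it covers $u\le1-d$, and the Lipschitz bound covers the rest. A convergent subsequence satisfies the selected conditions exactly.

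Each condition is closed in the compact product $\prod_{x,j}\{g\in\mathcal G:|g|\le B_x\}$. The finite intersection property proves the claim.

**Step 2 (Guarantees common to a type).** Define

$$\mathcal U_\ell=\bigcap\big\{\mathcal P(x)-a:\ x\text{ has type }(a,\ell)\big\}.$$

These sets are closed, closed upward, and decreasing in $\ell$. We prove four further properties.

- **(U1)** Every $g\in\mathcal U_\ell$ has $g\ge0$ and $g(1)\ge\ell$.
- **(U2)** $T_d\,\mathcal U_\ell\subseteq\mathcal U_{\ell+d}$ for $0\le d\le1$.
- **(U3)** Some $g\in\mathcal U_0$ has $g(1)\le\kappa$. Hence, by (U2), every $\mathcal U_\ell$ is nonempty.
- **(U4)** Every finite union $\mathcal V=\bigcup_i(\mathcal U_{\ell_i}+b_i)$ is generated by at most $m$ functions.

Property (U1) follows by applying (a) to $\mathrm{Pay}(0)$ and $\mathrm{Thin}_1(\mathrm{Pay}(\ell))$. For (U2), let $g\in\mathcal U_\ell$ and let $x$ have type $(a,\ell+d)$. Then $g+a\in\mathcal P(\mathrm{Thin}_dx)$, so $T_dg+a\in\mathcal P(x)$.

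For the other two, let $\mathcal U'_\ell$ be the intersection over finitely many pairs $(x,a)$, including $(\mathrm{Pay}(0),0)$. Given $b$ and a large $A$, let $y$ be the $\mathrm{Mix}$ of the corresponding terms $\mathrm{Wait}_{a-b+A}(x)$. Then $y$ has type $(b-A,\ell)$, and $\mathcal P(y)+A\subseteq\mathcal U'_\ell+b$. For $\ell=b=0$, condition (c) gives an element of $\mathcal U'_0$ with $0\le g\le\kappa$. Compactness proves (U3).

For (U4), build such a term $y_i$ for each $(\ell_i,b_i)$, with a common $A$. The term $y=\mathrm{Choose}(y_1,y_2,\dots)$ has all the types $(b_i-A,\ell_i)$, so

$$
\mathcal V\ \subseteq\ \mathcal P(y)+A\ \subseteq\ \mathcal V':=\bigcup_i(\mathcal U'_{\ell_i}+b_i).
$$

Thus some $m$ elements of $\mathcal V'$ generate a set containing $\mathcal V$. Fix $g^*\in\mathcal V$, and replace by $g^*$ any of these elements lying above it. The resulting $m$-tuples are bounded independently of the finite intersections chosen. The closed sets $\mathcal V'$ decrease to $\mathcal V$, so a cluster point of the tuples lies in $\mathcal V^m$ and generates $\mathcal V$.

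We can now define, with both extrema attained,

$$
H(\ell)=\min_{g\in\mathcal U_\ell}g(1),\qquad v(\ell)=\max\{g(1)-g(0):\ g\in\mathcal U_\ell,\ g(1)=H(\ell)\}.
$$

The function $H$ is nondecreasing and, by (U2), $1$-Lipschitz. Moreover,

$$
H(0)\le\kappa,\qquad H(\ell)\ge\ell,\qquad 0\le v(\ell)\le\min\{1,H(\ell)\}.\tag{13}
$$

**Step 3 (The function $v$ has at most $m$ values).** Take $\ell_0,\dots,\ell_m$, and let $g_i$ attain $v(\ell_i)$. Put $\Lambda(g)=(1-\sigma)g(1)+\sigma g(0)$. Each $\mathcal U_{\ell_i}$ is finitely generated, so for small $\sigma>0$ the function $g_i$ minimizes $\Lambda$ on it. With $b_i=-\Lambda(g_i)$, we have $\Lambda\ge0$ on $\mathcal V=\bigcup_i(\mathcal U_{\ell_i}+b_i)$.

By (U4), two of the functions $g_i+b_i$ lie above the same $f\in\mathcal V$. Since $\Lambda(f)\ge0=\Lambda(g_i+b_i)$, both agree with $f$ at $0$ and at $1$. Hence two of the values $v(\ell_i)$ coincide.

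**Step 4 ($H'\le v$ wherever $H'$ exists).** Let $0<z<H'(\ell)$, and choose an integer $N$ with $N(H'(\ell)-z)>m$. For all small $d>0$,

$$
H(\ell+Nd)-Ndz>H(\ell)+md.\tag{14}
$$

Fix $m$ generators of $\mathcal V=\bigcup_{i=0}^N(\mathcal U_{\ell+id}-idz)$. One of them, $f_0$, has $f_0(1)\le H(\ell)$. Suppose a generator $f_r$ with $r<m$ has $f_r(1)\le H(\ell)+rd$. By (14), it is not in the set with index $N$. Hence (U2) gives $T_df_r-dz\in\mathcal V$. Choose a generator $f_{r+1}$ below this function. Then $f_{r+1}(1)\le H(\ell)+(r+1)d$.

Two of $f_0,\dots,f_m$ equal the same function $f$. Therefore $f\le T_{kd}f-kdz$ for some $1\le k\le m$. Summing over consecutive intervals of length $kd$ gives
$$f(1)-f(0)\ge z(1-md).$$
Also $f+Nd\in\mathcal U_\ell$, and its value at $1$ is at most $H(\ell)+(m+N)d$. Letting $d\to0$ and using compactness gives $v(\ell)\ge z$.

**Step 5 (The exponent).** Since $H'\le v\le1$ almost everywhere and $H(\ell)\ge\ell$ for all $\ell$, the largest value of $v$ is $1$. If $H(0)\ge1$, then $\kappa\ge1\ge\kappa_m$.

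Otherwise $v(0)\le H(0)<1$. Thus $m\ge2$, and at most $m-2$ values of $v$ lie strictly between $H(0)$ and $1$. Include them in a list $H(0)=z_0\le\dots\le z_{m-1}=1$. While $z_i\le H<z_{i+1}$, (13) and Step 4 give $H'\le z_i$ almost everywhere. But $H(1)\ge1$, so $z_0>0$ and the crossing times sum to at most one. By the inequality of arithmetic and geometric means,

$$
1\ \ge\ \sum_{i=0}^{m-2}\Big(\frac{z_{i+1}}{z_i}-1\Big)\ \ge\ (m-1)\big(z_0^{-1/(m-1)}-1\big).
$$

Hence $\kappa\ge z_0\ge(1-1/m)^{m-1}$. ∎

### B.2 Proof of the Lower Bound in Theorem 3

A *program of width $M$* reads independent signs $\sigma_1,\dots,\sigma_N$. It starts in a fixed state $Q_0$ and draws $Q_i\in\{1,\dots,M\}$ from a law depending on $(i,Q_{i-1},\sigma_i)$. Write $S_N=\sum_i\sigma_i$. The next lemma is a qualitative consequence of the coin theorems of [3, 18].

**Lemma 5.** *Fix $M$. Take programs of width $M$ reading fair signs, with $N\to\infty$ and $\mathbb P(Q_N=1)$ bounded away from zero. Conditionally on $Q_N=1$, the law and the moment generating function of $S_N/\sqrt N$ converge to those of a standard normal variable.*

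*Proof.* Allow the signs to have mean $\beta$. Let $v_N\le1$ be the supremum of
$$N^{-1}\,\mathbb E_\beta\big[\mathbb E_\beta[S_N-N\beta\mid Q_N]^2\big]$$
over programs and $|\beta|\le\frac12$. Suppose $v=\limsup v_N>0$, and take programs approaching this value.

Cut the input into blocks with lengths between $\lfloor\sqrt N\rfloor$ and $2\sqrt N$. Let $X_b$ be the conditional mean of the centered sum over block $b$, divided by $\sqrt N$, given the states at all block boundaries. By the Markov property, $X_b$ depends only on the states at the two ends of its block. The $X_b$ are martingale differences. Their conditional variances sum to at most $v+o(1)$, since each block is itself a program. Also $\sum_b\mathbb EX_b^4=O(N^{-1/2})$.

Put $X=\sum_bX_b$ and $Y=\mathbb E[X\mid Q_N]$. Since $\mathbb EY^2\to v$ and $\mathbb EX^2\le v+o(1)$, we get $\mathbb E(X-Y)^2\to0$, and the sum of the conditional variances tends to $v$ in probability. By the martingale central limit theorem [10, Corollary 3.1], $X$ and hence $Y$ converge in law to $\mathcal N(0,v)$. This is impossible because $Y$ has at most $M$ values. Thus $v_N\to0$.

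Consequently, for $|\beta|\le\frac12$,

$$
\Big|\frac{d}{d\beta}\mathbb P_\beta(Q_N=1)\Big|=\frac{|\mathbb E_\beta[S_N-N\beta;\,Q_N=1]|}{1-\beta^2}\le\tfrac43\sqrt{Nv_N}=o(\sqrt N).
$$

Take $\beta=\tanh(t/\sqrt N)$, for which the likelihood ratio to fair signs is $e^{tS_N/\sqrt N}/\cosh^N(t/\sqrt N)$. We obtain $\mathbb E_0[e^{tS_N/\sqrt N}\mid Q_N=1]\to e^{t^2/2}$ for every real $t$. Convergence in law follows. ∎

We now analyze the MDP of Section 5.2, with $\varepsilon$ and $m$ fixed and $N\to\infty$.

**Step 1 (A policy with a clock).** Accept the first offer with $u_i\le a_iL$. By (1) with $\nu=1$, and by (9),

$$
\mathrm{OPT}\le1+e^{(\kappa-1/4)L}\,\mathbb E\big[e^{u_h};\ u_i>a_iL\text{ for all }i\big].
$$

The vector $(u_i)$ converges in law to $(B_{t_iL})$ for a standard Brownian motion $B$, and $e^{u_h}$ is uniformly integrable. Tilting by $e^{B_{L/2}-L/4}$ adds a unit drift. The right-hand side therefore tends to

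$$
1+e^{\kappa L}\,\mathbb P(E),\qquad E=\{B_{t_iL}>b(t_i)L\text{ for all }i\}.
$$

Here $b(t)=(e-1)t$ on $[0,t_1]$ and $b(t)=\sqrt{2t}-\kappa-t$ on $[t_1,\frac12]$. This function is continuously differentiable, concave and nondecreasing. The substitution $r=\sqrt{2t}$ gives

$$
\frac12\int_0^{1/2}b'(t)^2\,dt=\frac{(1-1/e)^2}4+\frac12\int_{1/e}^1\frac{(1-r)^2}{r}\,dr=\frac1{2e}=\kappa .
$$

Put $t_0=0$, and let $\phi_i$ be the slope of the chord of $b$ on $[t_{i-1},t_i]$. Since $b'$ is constant on the first interval and Lipschitz afterwards,
$$I:=\sum_i\phi_i^2(t_i-t_{i-1})=2\kappa-O(h^{-2}).$$
The $\phi_i$ are nonnegative and nonincreasing. Summation by parts shows that on $E$,
$$\sum_i\phi_i(B_{t_iL}-B_{t_{i-1}L})\ge IL.$$
This sum is a centered normal variable with variance $IL$. Hence $\mathbb P(E)\le e^{-IL/2}=O(e^{-\kappa L})$, and $\mathrm{OPT}$ is at most an absolute constant for large $N$.

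**Step 2 (Finite controllers).** Take any $m$-state controller for each $N$. Every subsequence has a further subsequence along which one fixed outcome, either "accept offer $i$" or "decline all offers", has probability at least $1/(h+1)$. This outcome is computed by a program of width $m+1$ reading the signs up to the relevant layer. The program records the controller's memory, or the fact that it has stopped. Lemma 5 therefore applies.

If the outcome is "accept offer $i$", then in the limit it occurs together with $u_i\ge\sqrt{2t_i}\,L$ with probability at least

$$\frac{\mathbb P(\mathcal N(0,1)\ge\sqrt{2L})}{h+1}\ge\frac{c_1\varepsilon}{L},$$

where $c_1\in(0,1)$ is absolute. On this event the loss is at least $e^{\kappa L}$. By (1), $\mathcal R_\varepsilon(D)\ge c_1e^{\kappa L}/L-o(1)$.

If the outcome is "decline all offers", take $\zeta$ in (1) to be the indicator of the penalty. Then

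$$
\mathcal R_\varepsilon(D)\ge e^{(\kappa-1/4)L}\,\mathbb E[e^{u_h};\text{ decline all}]\ge\frac{e^{\kappa L}}{h+1}-o(1).
$$

Together with Step 1, this proves $\rho_m(\varepsilon)\ge c_0\varepsilon^{-1/(2e)}/L$. ∎

## C Technical Details of Stationary Policies (Proof of Theorem 2)

**Step 1 (Lower bound).** Fix $\gamma$, assume $L\ge1$, and take large integers $n$ and $k$. Let $B=(L/\varepsilon)^{1/n}$. In state $y_i$, for $0\le i\le n$, the agent may pay $\gamma^{ki}$ and terminate. If $i\ge1$, she may instead gamble at no cost. The gamble leads to $y_{i-1}$ with probability $\gamma^{k-1}/B$ and otherwise terminates.

With probability $\gamma^k$, the initial state leads to $y_n$ at time $1$ (the *early* branch). Otherwise it selects $i\in\{1,\dots,n\}$ uniformly and reaches $y_i$ at time $1+k(n-i+1)$ by a cost-free path (a *late* branch).

Measure losses in units of $\gamma^{1+k(n+1)}$. Paying at once on a late branch costs $1$. Gambling all the way on the early branch contributes $B^{-n}=\varepsilon/L$ to the mean. Hence $\mathrm{OPT}\le1+1/L$.

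Consider a stationary policy that gambles at $y_i$ with probability $r_i$. Let $f_i$ be its expected loss from $y_i$ divided by the payment at $y_i$. Then $f_0=1$ and

$$f_i=1-r_i+e_i\le1,\qquad e_i=r_if_{i-1}/B.$$

It follows that $f_{i-1}-f_i\le(B-1)e_i$, so $\sum_ie_i\ge(1-f_n)/(B-1)$.

Now consider the event that the branch is early, or that it is late and the first gamble is taken and does not terminate. For large $k$, its probability is at most $\varepsilon$. By (1), and since $n(B-1)\ge1$,

$$
\varepsilon\,\mathcal R_\varepsilon(D)\ge f_n+\frac{1-\gamma^k}{n}\sum_ie_i\ge\frac{1-\gamma^k}{n(B-1)} .
$$

Letting $k\to\infty$ and then $n\to\infty$ gives

$$\rho_1(\varepsilon)\ge\frac1{\varepsilon(1+1/L)(L+\ln L)}.$$

**Step 2 (A two-state controller).** Scale the costs so that $\mathrm{OPT}=1$. Use (6) with $n=1$, $\theta_0=\varepsilon L$ and $1/z_0=1+L^{-1/2}$. Then $Z_0\le1+2/L$, and $\Gamma=\Gamma_0$ satisfies $\ln\Gamma\sim L$. Lemma 4 and Step 2 of Appendix A.2 give

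$$
\mathbb ED_\tau\le Z_0,\qquad \mathbb E[\gamma^\tau V^*(x_\tau)]\le\frac{Z_0}\Gamma,\qquad
\mathbb E(D_\tau-\varepsilon^{-1/2})^+=O\big(\sqrt L\,e^{-\sqrt L/2}\big).\tag{15}
$$

Before $\tau$, this controller plays the stationary action $a_0(x)$. We may therefore regard $\tau$ as a randomized stopping time of the Markov chain that always plays $a_0$.

**Step 3 (Removing the memory).** For $\theta\ge1$, consider the optimal stopping problem for that chain with value

$$U_\theta(x)=\inf_\eta\mathbb E_x\big[D_\eta+\theta\gamma^\eta V^*(x_\eta)\big].$$

By the standard theory [5], $U_\theta=\min\{\theta V^*,\,c+\gamma PU_\theta\}$, where $c$ and $P$ are those of $a_0$. The first entrance time $\eta$ into $S_\theta=\{U_\theta=\theta V^*\}$ is optimal, even among randomized stopping times.

The function $u(\theta)=U_\theta(x^0)$ is an infimum of affine functions. It is nonnegative and concave, and $u'(\theta)=\mathbb E[\gamma^\eta V^*(x_\eta)]$ wherever it is differentiable. Put $\Theta=\Gamma/L^2$. Stopping at $\tau$ and using (15) gives $\int_1^\Theta u'\le u(\Theta)\le1+o(1)$. Hence some $\theta\in[1,\Theta]$ satisfies

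$$\theta u'(\theta)\le\frac{1+o(1)}{\ln\Theta}=\frac{1+o(1)}L.$$

For this $\theta$, let $\mu$ be the deterministic stationary policy that plays a risk-neutral optimal action on $S_\theta$ and $a_0$ elsewhere. Its Bellman operator maps $U_\theta$ to at most $U_\theta$. Off $S_\theta$ there is equality. On $S_\theta$, the risk-neutral action satisfies
$$c+\gamma PU_\theta\le c+\gamma\theta PV^*\le\theta V^*=U_\theta.$$
Thus the expected loss of $\mu$ from any state is at most $U_\theta\le\theta V^*$.

Couple $\mu$ with the chain up to time $\eta$. Its loss is at most $D_\tau$ plus its discounted cost from time $\tau\wedge\eta$ onward. The mean of the latter is at most

$$\theta u'(\theta)+\theta Z_0/\Gamma\le(1+o(1))/L.$$

Taking $\nu=\varepsilon^{-1/2}$ in (1) and using (15), we conclude that $\mu$ has $\mathcal R_\varepsilon(D)\le(1+o(1))/(\varepsilon L)$. ∎
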